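\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newcommand{\SO}{\mathsf{SO(3)}}
\newcommand{\Sph}{\mathsf{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\tr}{\mathrm{tr}}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}

\title{\LARGE \bf Geometric Adaptive Transportation of a Rigid Body:\\ A Short Convergence Proof under Bounded Link Command Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
This paper revisits Lee's geometric adaptive controller for a rigid payload carried by quadrotors through rigid links. After correcting misprints in the control law, we give a short proof that, for suitable gains, the tracking error vectors converge to zero and the parameter estimates stay bounded. The proof covers every closed-loop solution that exists for all time, obeys a known bound on the rates of the link commands, and starts with quadrotor attitude errors below a half turn. The initial errors of the payload and the links are arbitrary. The rate bound is absent from the original statement, and an explicit example shows that the statement is false without it.
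\end{abstract}

\section{Introduction}

A team of quadrotors can steer both the position and the attitude of a suspended load, if the motion of the links is taken into account. Lee constructed a geometric controller for this task in~\cite{Lee14}, and made it adaptive in~\cite{Lee15} (see also~\cite{Lee18}). The main result, \cite[Proposition~2]{Lee15}, asserts that suitable gains drive the tracking error vectors of the full model to zero while the estimation errors remain bounded.

The proof in~\cite{Lee15} restricts the errors to a domain where the links are nearly aligned with their commands. It bounds a Lyapunov function by six $2\times2$ matrices, and its derivative by six more, which are assembled into a $3\times3$ matrix for each link. Two finite-time arguments then treat the quadrotor attitudes, and their transient must be short enough that the solution stays in the domain. Later analyses of related controllers also work on a restricted domain~\cite{Goo21,Gao25}, and the block matrices reappear in~\cite{Goo21}.

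The aim here is to dispense with the domain, the matrices, and the analysis of the transient. A misaligned link disturbs the payload in proportion to the \emph{sine} of its error angle, so a link pointing opposite to its command is as harmless as an aligned one. Once its fast dynamics have settled, a link can pass between these two positions at most once. The coupling is therefore eventually small for any initial errors, and a single scalar inequality gives convergence. In particular, it does not matter where the attitude transient leaves the payload.

We prove the conclusion of~\cite{Lee15} for the same controller, with the misprints noted below corrected. As in the proof given there, closed-loop solutions are taken to exist, and the quadrotor attitude errors are below a half turn. We add one hypothesis, a bound on the rates of the link commands. It controls a term that is omitted from the Lyapunov derivative in~\cite{Lee15}, and Section~\ref{sec:EX} shows that without it the conclusion fails for every choice of gains, even locally. The link matrix of~\cite{Goo21} carries an additional constant at the place where this term enters.

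Several ingredients are borrowed. Sums of position and velocity errors are the sliding variables of Slotine and Li~\cite{SloLi87}, and the form of our Lyapunov function goes back to~\cite{SpoOrt90}. Lopez~\cite{Lop25} used sliding variables to shorten the stability proof for a single aerial vehicle. Measuring the distance to all equilibria at once is the viewpoint of input-to-state stability with multiple invariant sets~\cite{AngEfi15}. The attitude error functions, the finite-time inequality, and the projection argument are those of~\cite{LeeLeo10}, \cite{BhaBer00}, and~\cite{IoaSun96}, respectively. The only stability result that we quote without proof is Barbalat's lemma.

\section{Problem Formulation}

The model and the control laws are those of~\cite{Lee15}. The payload has mass $m_0$, inertia $J_0$, position $x_0\in\R^3$, attitude $R_0\in\SO$, and body angular velocity $\Omega_0$. For $1\le i\le n$, a massless link of length $l_i$ joins the point $\rho_i$ of the payload to the $i$-th quadrotor. The link has direction $q_i\in\Sph^2$ and angular velocity $\omega_i\perp q_i$. The quadrotor has mass $m_i$, inertia $J_i$, attitude $R_i$, and body angular velocity $\Omega_i$. It produces a thrust $F_i=-f_iR_ie_3$ and a moment $M_i$, where $e_3=[0,0,1]^T$ points downward.

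We write $\hat xy=x\times y$, and $\vee$ is the inverse of the hat map. For a vector or a matrix $y$ associated with the $i$-th link, let $y^\parallel=q_iq_i^Ty$ and $y^\perp=y-y^\parallel=-\hat q_i^2y$.

\subsection{Equations of Motion}

The kinematics are $\dot q_i=\omega_i\times q_i$ and $\dot R_j=R_j\hat\Omega_j$ for $0\le j\le n$. With the abbreviations
\begin{align*}
a_i&=\ddot x_0-ge_3+R_0\hat\Omega_0^2\rho_i-R_0\hat\rho_i\dot\Omega_0,\\
\tau_i&=(F_i+\Delta_{x_i}-m_ia_i)^\parallel-m_il_i\|\omega_i\|^2q_i,
\end{align*}
the dynamics~\cite[(7)--(10)]{Lee15} read
\begin{align}
m_0(\ddot x_0-ge_3)&=\Delta_{x_0}+\textstyle\sum_i\tau_i,\label{x0}\\
J_0\dot\Omega_0+\Omega_0\times J_0\Omega_0&=\Delta_{R_0}+\textstyle\sum_i\hat\rho_iR_0^T\tau_i,\label{W0}\\
m_il_i\dot\omega_i&=\hat q_i(m_ia_i-F_i-\Delta_{x_i}),\label{wi}\\
J_i\dot\Omega_i+\Omega_i\times J_i\Omega_i&=M_i+\Delta_{R_i}.\label{Wi}
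\end{align}
Each disturbance has the form $\Delta_\alpha=\Phi_\alpha\theta_\alpha$. The regressor $\Phi_\alpha\in\R^{3\times n_\theta}$ is a known function of time and state, and $\theta_\alpha$ is an unknown constant. They satisfy $\|\Phi_\alpha\|\le B_\Phi$ and $\|\theta_\alpha\|\le B_\theta$ for known positive constants $B_\Phi,B_\theta$.

\subsection{Tracking Problem}

The matrix
\[
\mathcal P=\begin{bmatrix}I&\cdots&I\\ \hat\rho_1&\cdots&\hat\rho_n\end{bmatrix}
\]
is assumed to have rank six. The commands $x_{0_d}(t)$ and $R_{0_d}(t)$, with $\dot R_{0_d}=R_{0_d}\hat\Omega_{0_d}$, are smooth and have bounded velocities and accelerations. The payload errors are
\begin{gather*}
e_{x_0}=x_0-x_{0_d},\quad e_{R_0}=\tfrac12(R_{0_d}^TR_0-R_0^TR_{0_d})^\vee,\\
e_{\Omega_0}=\Omega_0-\Omega_r,\quad \Psi_{R_0}=\tfrac12\tr[I-R_{0_d}^TR_0],
\end{gather*}
where $\Omega_r=R_0^TR_{0_d}\Omega_{0_d}$.

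The controller normalizes certain vectors, and it uses exact accelerations and exact derivatives of its own commands. We state explicitly what is thereby presupposed in~\cite{Lee15}. A \emph{solution} is a closed-loop trajectory on $[0,\infty)$ with three properties: no normalized vector vanishes; the state, the estimates, and all signals differentiated by the controller are locally absolutely continuous; and the equations hold almost everywhere. Existence of solutions is not established here or in~\cite{Lee15}.

\section{Control System for the Simplified Dynamic Model}

The simplified model consists of \eqref{x0}--\eqref{wi}, with the thrust $F_i$ equal to a freely chosen vector $u_i=u_i^\parallel+u_i^\perp$. All gains are positive. The estimate of $\theta_\alpha$ is $\bar\theta_\alpha$, and $\tilde\theta_\alpha=\theta_\alpha-\bar\theta_\alpha$.

\subsection{Parallel Components}

The force and the moment requested for the payload are\footnote{The last sum is printed with $R_0$ in place of $R_0^T$ in \cite[(24)]{Lee15}.}
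\begin{align*}
F_d&=m_0(-k_{x_0}e_{x_0}-k_{\dot x_0}\dot e_{x_0}+\ddot x_{0_d}-ge_3)\\
&\quad-\Phi_{x_0}\bar\theta_{x_0}-\textstyle\sum_i\Phi_{x_i}^\parallel\bar\theta_{x_i},\\
M_d&=-k_{R_0}e_{R_0}-k_{\Omega_0}e_{\Omega_0}+\Omega_r\times J_0\Omega_r\\
&\quad+J_0R_0^TR_{0_d}\dot\Omega_{0_d}-\Phi_{R_0}\bar\theta_{R_0}-\textstyle\sum_i\hat\rho_iR_0^T\Phi_{x_i}^\parallel\bar\theta_{x_i}.
\end{align*}
They are distributed among the links by
\[
\begin{bmatrix}R_0^T\mu_{1_d}\\ \vdots\\ R_0^T\mu_{n_d}\end{bmatrix}
=\mathcal P^T(\mathcal P\mathcal P^T)^{-1}\begin{bmatrix}R_0^TF_d\\ M_d\end{bmatrix},
\]
so that $\sum_i\mu_{i_d}=F_d$ and $\sum_i\hat\rho_iR_0^T\mu_{i_d}=M_d$. Then
\begin{equation}
u_i^\parallel=\mu_{i_d}^\parallel+m_il_i\|\omega_i\|^2q_i+m_ia_i^\parallel.\label{upar}
\end{equation}

\subsection{Normal Components}

The link commands and the link errors are
\begin{gather*}
q_{i_d}=-\mu_{i_d}/\|\mu_{i_d}\|,\quad \omega_{i_d}=q_{i_d}\times\dot q_{i_d},\\
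e_{q_i}=q_{i_d}\times q_i,\quad e_{\omega_i}=\omega_i-\omega_{i_d}^\perp,
\end{gather*}
and the normal component is
\begin{align}
u_i^\perp&=m_il_i\hat q_i\{-k_qe_{q_i}-k_\omega e_{\omega_i}-(q_i\cdot\omega_{i_d})\dot q_i+(\dot\omega_{i_d})^\perp\}\nonumber\\
&\quad+m_ia_i^\perp-\Phi_{x_i}^\perp\bar\theta_{x_i}.\label{uperp}
\end{align}

\begin{assum}\label{A}
Along the solution, $|q_i\cdot\omega_{i_d}|\le B_\omega$ for every $i$, where $B_\omega>0$ is a known constant.
\end{assum}

The constant may be arbitrarily large, and $\|\omega_{i_d}\|\le B_\omega$ is sufficient.

\subsection{Adaptive Law}

Let $\sigma_x=\dot e_{x_0}+c_xe_{x_0}$, $\sigma_R=e_{\Omega_0}+c_Re_{R_0}$, and $\sigma_i=e_{\omega_i}+c_qe_{q_i}$. Put\footnote{The last expression is printed with $\Phi_{x_0}$ in place of $\Phi_{x_i}$ in \cite[(39)]{Lee15}.}
\begin{gather*}
y_{x_0}=\Phi_{x_0}^T\sigma_x/m_0,\qquad y_{R_0}=\Phi_{R_0}^T\sigma_R,\\
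y_{x_i}=\Phi_{x_i}^T\Big[q_iq_i^T\Big(\frac{\sigma_x}{m_0}-R_0\hat\rho_i\sigma_R\Big)+\frac{\hat q_i\sigma_i}{m_il_i}\Big].
\end{gather*}
For $\alpha\in\{x_0,R_0,x_1,\ldots,x_n\}$, the estimates obey
\begin{equation}
\dot{\bar\theta}_\alpha=h_\alpha\mathrm{Pr}(\bar\theta_\alpha,y_\alpha),\qquad\|\bar\theta_\alpha(0)\|\le B_\theta.\label{adapt}
\end{equation}
Here $\mathrm{Pr}(\bar\theta,y)=y-(\bar\theta\cdot y)\bar\theta/\|\bar\theta\|^2$ if $\|\bar\theta\|\ge B_\theta$ and $\bar\theta\cdot y>0$, and $\mathrm{Pr}(\bar\theta,y)=y$ otherwise.

We leave the adaptive gains $h_\alpha$ arbitrary, and reduce the remaining gains to two numbers:
\begin{equation}
\begin{gathered}
k_{x_0}=k_{\dot x_0}=k_{R_0}=k_{\Omega_0}=k\ge6C,\\
k_q=k_\omega=K\ge5C(1+C+B_\omega),\\
c_x=c_R=c_q=1.
\end{gathered}\label{gains}
\end{equation}
The constant $C\ge1$ is fixed at \eqref{C}. It depends only on the mechanical parameters, $B_\Phi$, $B_\theta$, and the bounds on the payload commands.

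\begin{prop}\label{P1}
Let the simplified model be controlled by \eqref{upar}--\eqref{gains}. For the solutions that satisfy Assumption~\ref{A},
\begin{itemize}
\item[(i)] the equilibrium with $R_0=R_{0_d}$, $q_i=q_{i_d}$, and zero tracking and estimation errors is Lyapunov stable;
\item[(ii)] $(e_{x_0},\dot e_{x_0},e_{R_0},e_{\Omega_0},e_{q_i},e_{\omega_i})\to0$, whatever the initial errors;
\item[(iii)] $\|\bar\theta_\alpha(t)\|\le B_\theta$ for all $t\ge0$.
\end{itemize}
\end{prop}
\begin{proof}
This is shown in Appendices~\ref{sec:ED} and~\ref{sec:P1}.
\end{proof}

\section{Control System for the Full Dynamic Model}

A quadrotor delivers $u_i$ only after turning its thrust axis. Given a smooth heading command $b_{1_i}(t)\in\Sph^2$, let $R_{i_c}\in\SO$ have third column $b_{3_i}=-u_i/\|u_i\|$ and second column $\hat b_{3_i}b_{1_i}/\|\hat b_{3_i}b_{1_i}\|$, and let $\Omega_{i_c}=(R_{i_c}^T\dot R_{i_c})^\vee$. Define $e_{R_i},e_{\Omega_i},\Psi_{R_i}$ as for the payload, with $(R_{i_c},\Omega_{i_c})$ as the command. For $0<r<1$, let $S(y)$ have the components $|y_j|^r\mathrm{sgn}(y_j)$, and put
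\[
s_i=e_{\Omega_i}+k_Re_{R_i}+l_RS(e_{R_i}).
\]
The control inputs are
\begin{align}
f_i&=-u_i\cdot R_ie_3,\label{fi}\\
M_i&=-k_ss_i-l_sS(s_i)-B_\delta\frac{s_i}{\|s_i\|}+\Omega_i\times J_i\Omega_i\nonumber\\
&\quad+J_i\frac{d}{dt}\big\{R_i^TR_{i_c}\Omega_{i_c}-k_Re_{R_i}-l_RS(e_{R_i})\big\},\label{Mi}
\end{align}
where $B_\delta\ge B_\Phi B_\theta$. The vector $s_i$ is allowed to vanish, in which case $s_i/\|s_i\|$ stands for any vector of length at most one.

Expanding the derivative in \eqref{Mi} gives \cite[(43)]{Lee15}, with two corrections. The switching term is used in the appendix of~\cite{Lee15} but is missing from the displayed law, and the coefficient $l_R$ is printed there as $l_s$.

\begin{prop}\label{P2}
Let the full model \eqref{x0}--\eqref{Wi} be controlled by \eqref{upar}--\eqref{Mi}, with any $k_R,l_R,l_s>0$ and $0<r<1$. Consider a solution that satisfies Assumption~\ref{A} and, for every $i$,
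\begin{equation}
\Psi_{R_i}(0)<2,\qquad k_s>\frac{s_i(0)\cdot J_is_i(0)}{2k_R(2-\Psi_{R_i}(0))}.\label{ks}
\end{equation}
Then $(e_{x_0},\dot e_{x_0},e_{R_0},e_{\Omega_0},e_{q_i},e_{\omega_i})\to0$, and $\|\tilde\theta_\alpha(t)\|\le2B_\theta$ for all $t\ge0$.
\end{prop}
\begin{proof}
This is shown in Appendix~\ref{sec:P2}.
\end{proof}

For any initial quadrotor errors with an attitude error below a half turn, \eqref{ks} is met by taking $k_s$ large. Nothing is required of the initial errors of the payload and the links.

As in~\cite{Lee15}, the conclusion concerns the error vectors. The vectors $e_{R_0}$ and $e_{q_i}$ also vanish when the corresponding error angle is $\pi$. Appendix~\ref{sec:LOC} excludes these limits when the initial errors are small, and the attitude transient is short relative to the commanded thrust.

\section{A Counterexample without the Rate Bound}\label{sec:EX}

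We show that Assumption~\ref{A} cannot be deleted from either proposition. This section is not used in their proofs.

Take $\sum_i\rho_i=0$, $x_{0_d}=0$, $R_{0_d}=I$, and $b_{1_i}=e_1=[1,0,0]^T$. Let $\chi:\R^3\to\R^3$ be smooth and bounded, with $\chi(\omega)=-\omega/\|\omega\|$ for $\|\omega\|\ge1$. Set $B_\theta=2$ and
\[
\Phi_{x_0}=[\,q_1-m_0ge_3,\ \chi(\omega_1)\,],\qquad\theta_{x_0}=[1,0]^T,
\]
and let all other regressors, parameters, and estimates vanish. These data do not depend on the gains.

Now fix any positive gains, not necessarily of the form \eqref{gains}, and any $\phi\in(0,\pi/4)$. Put
\[
\beta=\beta_0e^{-k_\omega t},\quad\lambda=\frac{k_q\sin\phi}{\beta},\quad w=\lambda\cot\phi-\frac{\beta}{\sin^2\phi},
\]
with $\beta_0>0$ so small that $w\ge1$ for all $t\ge0$. Let a right-handed orthonormal frame $(\xi,\eta,q)$ rotate with the angular velocity $\varpi=\lambda q-w\eta$. We claim that
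\[
x_0=0,\quad R_0=I,\quad q_i=q,\quad\bar\theta_{x_0}=[1,\tan\phi]^T
\]
is a solution of the simplified model.

Since $\omega_i=-w\eta$, we have $\chi(\omega_1)=\eta$. Hence $F_d=-q-\eta\tan\phi$, $M_d=0$, and $\mu_{i_d}=F_d/n$. This gives $\tau_i=-q/n$, so \eqref{x0} and \eqref{W0} hold. Every $y_\alpha$ vanishes, so \eqref{adapt} holds. The command $q_{i_d}=q\cos\phi+\eta\sin\phi$ is fixed in the frame. Thus $\omega_{i_d}=\varpi-(\varpi\cdot q_{i_d})q_{i_d}$, where $\varpi\cdot q_{i_d}=\beta/\sin\phi$, and
\[
e_{q_i}=\xi\sin\phi,\qquad e_{\omega_i}=(\varpi\cdot q_{i_d})q_{i_d}^\perp=\beta\eta.
\]
From $\dot\eta=-\lambda\xi$ we obtain $\dot e_{\omega_i}=-k_qe_{q_i}-k_\omega e_{\omega_i}$, which is \eqref{wi} under the control \eqref{uperp}. This proves the claim.

To extend the solution to the full model, note that
\[
u_i=m_il_i(w^2q+w\lambda\eta+\dot w\xi)-m_ige_3-q/n.
\]
As $\beta_0\to0$ we have $w\to\infty$, $\lambda/w\to\tan\phi$, and $\dot w/w\to k_\omega$, uniformly in $t$. So $u_i\ne0$, and $b_{3_i}+q_{i_d}\to0$ uniformly. The unit vector $\zeta=q\sin\phi-\eta\cos\phi$ is normal to $q_{i_d}$, and $\int_0^\infty\|\dot\zeta\|\,dt=\beta_0/(k_\omega\sin\phi)$. Choose the initial frame with $\zeta(0)=e_1$. For small $\beta_0$, the vector $b_{3_i}$ is then always nearly normal to $b_{1_i}$, so $R_{i_c}$ is smooth. Setting $R_i=R_{i_c}$ yields a solution of the full model with $s_i=0$.

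The initial tracking and estimation errors can be made arbitrarily small through $\phi$ and $\beta_0$. Yet $\|e_{q_i}\|=\sin\phi$ for all time, while $q_i\cdot\omega_{i_d}=\lambda-\beta\cot\phi$ is unbounded.

\appendix

\subsection{Error Dynamics}\label{sec:ED}

We give the payload and the links a common notation:
\begin{gather*}
p_0=(e_{x_0},e_{R_0}),\quad v_0=(\dot e_{x_0},e_{\Omega_0}),\quad p_i=e_{q_i},\quad v_i=e_{\omega_i},\\
\Psi_0=\tfrac12\|e_{x_0}\|^2+\Psi_{R_0},\qquad\Psi_i=1-q_i\cdot q_{i_d}.
\end{gather*}
For $0\le j\le n$, let $\sigma_j=p_j+v_j$ and $z_j=(p_j,v_j)$. By \eqref{gains}, this agrees with the earlier $\sigma_i$, and $\sigma_0=(\sigma_x,\sigma_R)$. Let $z=(z_0,\ldots,z_n)$ and $\delta=\max_{1\le i\le n}\|p_i\|$. The vectors $p_i,v_i,\sigma_i$ are normal to $q_i$, so only the normal parts of their derivatives will matter.

\paragraph{Kinematics}
The matrix $Q=R_{0_d}^TR_0$ has skew part $\hat e_{R_0}$ and satisfies $\dot Q=Q\hat e_{\Omega_0}$. The trace and the skew part of this equation give $\dot\Psi_{R_0}=e_{R_0}\cdot e_{\Omega_0}$ and $\|\dot e_{R_0}\|\le\|e_{\Omega_0}\|$. The same holds for each quadrotor. For a link, $\dot q_{i_d}=\omega_{i_d}\times q_{i_d}$ and $\dot q_i=(\omega_{i_d}+v_i)\times q_i$. Hence $\dot\Psi_i=p_i\cdot v_i$ and $\dot p_i=\omega_{i_d}\times p_i+q_{i_d}\times(v_i\times q_i)$, so
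\[
(\dot p_i)^\perp=(q_i\cdot q_{i_d})v_i+(q_i\cdot\omega_{i_d})\,q_i\times p_i.
\]
The last term is the one omitted in~\cite{Lee15}. With Assumption~\ref{A},
\begin{equation}
\begin{gathered}
\dot\Psi_j=p_j\cdot v_j,\qquad\|\dot p_0\|\le\|v_0\|,\\
\|(\dot p_i)^\perp\|\le\|v_i\|+B_\omega\|p_i\|.
\end{gathered}\label{kin}
\end{equation}
Each of the pairs $(e,\Psi)=(e_{R_j},\Psi_{R_j})$ and $(p_i,\Psi_i)$ has $\|e\|=\sin\vartheta$ and $\Psi=1-\cos\vartheta$, where $\vartheta\in[0,\pi]$ is the error angle. Therefore
\begin{equation}
\|e\|^2=\Psi(2-\Psi)\le1.\label{sine}
\end{equation}

\paragraph{Dynamics}
When $F_i=u_i$, \eqref{upar} gives $\tau_i=\mu_{i_d}-\mu_{i_d}^\perp+\Delta_{x_i}^\parallel$. Differentiating the definitions of $\Omega_r$ and $v_i$ gives
\begin{align*}
\dot\Omega_r&=R_0^TR_{0_d}\dot\Omega_{0_d}-e_{\Omega_0}\times\Omega_r,\\
(\dot v_i)^\perp&=\dot\omega_i-(\dot\omega_{i_d})^\perp+(q_i\cdot\omega_{i_d})\dot q_i.
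\end{align*}
Thus, with $H=\mathrm{diag}[I,J_0]$, equations \eqref{x0}--\eqref{wi} become
\begin{equation}
H\dot v_0=-k\sigma_0+G+Y+d_0,\quad(\dot v_i)^\perp=-K\sigma_i+d_i.\label{err}
\end{equation}
In terms of the maps $A_iy=(y/m_0,\ \hat\rho_iR_0^Ty)$,
\begin{align*}
G&=\big(0,\ \Omega_r\times J_0\Omega_r-\Omega_0\times J_0\Omega_0+J_0(e_{\Omega_0}\times\Omega_r)\big),\\
Y&=-\textstyle\sum_iA_i\mu_{i_d}^\perp,\\
d_0&=(\Phi_{x_0}\tilde\theta_{x_0}/m_0,\ \Phi_{R_0}\tilde\theta_{R_0})+\textstyle\sum_iA_i\Phi_{x_i}^\parallel\tilde\theta_{x_i},\\
d_i&=-\hat q_i\Phi_{x_i}\tilde\theta_{x_i}/(m_il_i).
\end{align*}

\paragraph{Estimates}
Whenever $\|\bar\theta\|\ge B_\theta$, we have $\bar\theta\cdot\mathrm{Pr}(\bar\theta,y)\le0$. So $\|\bar\theta_\alpha\|\le B_\theta$ for all time, in either model, which is Proposition~\ref{P1}(iii). If $y-\mathrm{Pr}(\bar\theta,y)$ is nonzero, it is a positive multiple of $\bar\theta$, and then $\tilde\theta\cdot\bar\theta\le0$ because $\|\theta\|\le\|\bar\theta\|$. Transposing the expressions for $d_j$, we obtain
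\begin{equation}
\sum_{j=0}^n\sigma_j\cdot d_j=\sum_\alpha\tilde\theta_\alpha\cdot y_\alpha\le\sum_\alpha\frac{\tilde\theta_\alpha\cdot\dot{\bar\theta}_\alpha}{h_\alpha}.\label{proj}
\end{equation}

\paragraph{Bounds}
There is $C\ge1$, independent of the gains and of $B_\omega$, such that
\begin{equation}
\begin{gathered}
\|d_j\|\le C,\qquad\sigma_0\cdot(H\dot p_0+G)\le C\|z_0\|^2,\\
\sigma_0\cdot Y\le C\delta\|z_0\|(1+k\|z_0\|).
\end{gathered}\label{C}
\end{equation}
The first bound follows from $\|\tilde\theta_\alpha\|\le2B_\theta$. For the second, use $\|\dot p_0\|\le\|v_0\|$ and substitute $\Omega_0=\Omega_r+e_{\Omega_0}$ in $G$. Every term of $G$ is then linear in $e_{\Omega_0}$ with a bounded coefficient, except $-e_{\Omega_0}\times J_0e_{\Omega_0}$. That term is normal to $e_{\Omega_0}$, so it pairs only with $e_{R_0}$, whose length is at most one. For the third, $\|\mu_{i_d}^\perp\|=\|\mu_{i_d}\|\|p_i\|$, and $F_d$, $M_d$, and hence $\mu_{i_d}$ are bounded by a fixed multiple of $1+k\|z_0\|$.

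\subsection{Proof of Proposition \ref{P1}}\label{sec:P1}

Let $\epsilon=1/(2C)$.

\emph{Step 1: eventually $\delta<\epsilon$.} Since $\|p_i\|\le1$ and $\|v_i\|\le\|\sigma_i\|+1$, \eqref{kin}, \eqref{err}, and \eqref{C} give
\[
\tfrac12\tfrac{d}{dt}\|\sigma_i\|^2\le-\|\sigma_i\|\big\{(K-1)\|\sigma_i\|-(1+C+B_\omega)\big\}.
\]
By \eqref{gains}, $(K-1)\epsilon/2>1+C+B_\omega$. Hence $\|\sigma_i\|\le\epsilon/2$ from some time on. After that time, the continuously differentiable function $\Psi_i$ satisfies
\[
\dot\Psi_i=p_i\cdot\sigma_i-\|p_i\|^2\le-\epsilon^2/2\quad\text{whenever }\|p_i\|\ge\epsilon.
\]
By \eqref{sine}, $\|p_i\|\ge\epsilon$ means that $\Psi_i$ lies in the interval $|\Psi_i-1|\le\sqrt{1-\epsilon^2}$. If $\Psi_i$ ever meets this interval, it leaves through the lower end in finite time and cannot return. So $\delta<\epsilon$ for all large $t$.

\emph{Step 2: dissipation when $\delta\le\epsilon$.} Consider
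\begin{align*}
\V&=\tfrac12\sigma_0\cdot H\sigma_0+2k\Psi_0\\
&\quad+\sum_i\big(\tfrac12\|\sigma_i\|^2+2K\Psi_i\big)+\sum_\alpha\frac{\|\tilde\theta_\alpha\|^2}{2h_\alpha}.
\end{align*}
Since $2\Psi_j\ge\|p_j\|^2$, this dominates $K\delta^2$ and a positive multiple of $\|z\|^2+\sum_\alpha\|\tilde\theta_\alpha\|^2$. Differentiate along \eqref{err}. The terms containing $\tilde\theta_\alpha$ have a nonpositive sum by \eqref{proj}, and $2\dot\Psi_j-\|\sigma_j\|^2=-\|z_j\|^2$. Therefore
\begin{align*}
\dot\V&\le-k\|z_0\|^2+\sigma_0\cdot(H\dot p_0+G+Y)\\
&\quad+\textstyle\sum_i\big(-K\|z_i\|^2+\sigma_i\cdot(\dot p_i)^\perp\big).
\end{align*}
If $\delta\le\epsilon$, then $\sigma_0\cdot Y\le C\|z\|^2+\frac k2\|z_0\|^2$. Using \eqref{kin}, \eqref{C}, and then \eqref{gains},
\begin{align}
\dot\V&\le-(\tfrac k2-2C)\|z_0\|^2-(K-C-2-2B_\omega)\textstyle\sum_i\|z_i\|^2\nonumber\\
&\le-\|z\|^2.\label{Vdot}
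\end{align}

\emph{Step 3: conclusion.} By Step~1, \eqref{Vdot} holds for all large $t$. So $z$ is bounded and $\|z\|^2$ is integrable. By \eqref{kin} and \eqref{err}, the derivative of $\|z\|^2$ is then bounded as well. Barbalat's lemma states that an integrable, uniformly continuous function on $[0,\infty)$ tends to zero~\cite{IoaSun96}. Hence $z\to0$, which is (ii).

Near the equilibrium in (i), \eqref{sine} gives $\Psi_j\le\|p_j\|^2$, so $\V$ is also bounded above by a multiple of $\|z\|^2+\sum_\alpha\|\tilde\theta_\alpha\|^2$. While $\V<K\epsilon^2$ we have $\delta<\epsilon$, and $\V$ cannot increase by \eqref{Vdot}. This proves (i).

\subsection{Proof of Proposition \ref{P2}}\label{sec:P2}

Fix a quadrotor and omit its index. The expression in braces in \eqref{Mi} equals $\Omega-s$, so \eqref{Wi} becomes
\[
J\dot s=-k_ss-l_sS(s)-B_\delta s/\|s\|+\Delta_R.
\]
Let $\kappa=1/(k_Rk_s)$ and $\W=\Psi_R+\frac\kappa2s\cdot Js$. By \eqref{ks}, $\W(0)<2$. We have $\dot\Psi_R=e_R\cdot(s-k_Re_R-l_RS(e_R))$ and $\|\Delta_R\|\le B_\delta$. Also $y\cdot S(y)=\sum_j|y_j|^{1+r}\ge\|y\|^{1+r}$, since $1+r<2$. Hence
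\begin{align*}
\dot\W&\le\big(e_R\cdot s-k_R\|e_R\|^2-\|s\|^2/k_R\big)\\
&\quad-l_R\|e_R\|^{1+r}-\kappa l_s\|s\|^{1+r}.
\end{align*}
The term in parentheses is nonpositive. Thus $\Psi_R\le\W\le\W(0)$, and \eqref{sine} gives $\|e_R\|^2\ge(2-\W(0))\Psi_R$. So $\W$ is at most a multiple of $\max\{\|e_R\|,\|s\|\}^2$, and $\dot\W\le-c\W^{(1+r)/2}$ for some $c>0$. It follows that $\W^{(1-r)/2}$ decreases at a rate of at least $c(1-r)/2$ until it reaches zero, where it stays.

Consequently, there is $T^*<\infty$ after which $R_i=R_{i_c}$ for every $i$, and so $F_i=(u_i\cdot b_{3_i})b_{3_i}=u_i$. From then on, the solution obeys the simplified model. The regressors may depend on the quadrotor attitudes, but only their bound was used above. Proposition~\ref{P1}(ii) holds for arbitrary initial errors, so it applies from the time $T^*$ and gives $z\to0$. Finally, $\|\tilde\theta_\alpha\|\le\|\theta_\alpha\|+\|\bar\theta_\alpha\|\le2B_\theta$ for all $t\ge0$. This completes the proof.

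\subsection{Remarks on Small Initial Errors}\label{sec:LOC}

The following consequences of \eqref{Vdot} are not needed above. Let $\V^*=\min\{K\epsilon^2,2k\}$, and take $T^*=0$ for the simplified model. If $\V(T^*)<\V^*$, then $\V$ does not increase afterwards, so $\Psi_{R_0}$ and $\Psi_i$ stay below one. By \eqref{sine}, $z\to0$ then gives $R_{0_d}^TR_0\to I$ and $q_i-q_{i_d}\to0$.

For the full model, suppose that $\|u_i\|\le B_u$ on $[0,T^*]$. Since $F_i$ is an orthogonal projection of $u_i$, we have $\|F_i-u_i\|\le B_u$ there. This difference enters \eqref{x0}--\eqref{wi} in the same way as $\Delta_{x_i}$. It adds at most $2C'B_u\|z\|$ to \eqref{Vdot}, where $C'$ depends only on the mechanical parameters. Thus $\dot\V\le(C'B_u)^2$ while $\V<\V^*$, and the condition
\[
\V(0)+(C'B_u)^2T^*<\V^*
\]
keeps $\V$ below $\V^*$ for all time.

In this local setting, the gains need not depend on the size of the link rates. Suppose only that $\|\omega_{i_d}\|\le N$ for some finite $N>0$. As $\omega_{i_d}\perp q_{i_d}$,
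\[
|q_i\cdot\omega_{i_d}|\le N\|p_i\|\le N\sqrt{\V/K}.
\]
If $\V^*$ is lowered to $\min\{\V^*,KB_\omega^2/N^2\}$, the bound in Assumption~\ref{A} holds whenever $\V<\V^*$. Under the preceding condition, it therefore holds for all time.

\end{document}
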